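# Random versus quasi-random mutations: an exponential gap for evolution strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-random points are often proposed as a replacement for random mutations. We determine the worst-case price of this replacement on functions lying within a factor $\kappa=e^\varepsilon\le2$ of the distance to their set of optima. In dimension $d$, with $K$ optima visible at each scale, the logarithm of the optimal number of evaluations per bit of precision is, up to constant factors and an additive $O(\ln d)$:

- $\min(\varepsilon d,\ \varepsilon^2d+\varepsilon\sqrt{d\ln K})$ for randomized algorithms;
- $\min(\varepsilon d,\ \varepsilon^2d+\ln K)$ for deterministic algorithms.

In particular, there is a class of functions on which an evolution strategy spends $O(d)$ evaluations per bit, while every deterministic algorithm spends $\exp((1-o(1))d^{1/3})$. The strategy uses i) non-elitist selection on a sphere around the current point; ii) a split into independent lineages; iii) recombination of these lineages.

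## 1 Introduction

Evolution strategies (ES) are meant for rugged, multimodal functions. Their convergence rates, however, are mostly established under smoothness or scaling assumptions [2,3]. An exception is the work of Teytaud, Jebalia and Auger [1]. They prove linear convergence when $f-f^*$ lies between two multiples of a power of the distance to the set of optima, and this set need not be a single point. Their local operator is deterministic: it evaluates a fixed low-dispersion set. If $\kappa$ is the ratio of the two envelopes, measured in distance, this set has at least $\kappa^d$ points. They argue for quasi-random mutations, a proposal developed in [4], and keep randomness for global exploration.

This leaves two questions. Is the cost $\kappa^d$ necessary? Is anything lost by removing randomness from the mutations?

Later work does not seem to answer them. Optimistic partitioning [5,6] allows several optima, but its constants are exponential in $d$. Search with approximate distances or weak comparisons has been studied for a single target [7,8,9]. For instance, [7] bounds the competitive ratio of a search path by $(10\kappa)^{d+1}$ from above and, for $\kappa\ge4$, by roughly $(\kappa/4)^{d-1}$ from below. For approximately convex functions, errors of order $1/d$ to $1/\sqrt d$ mark the limit of polynomial complexity [10,11,12], but the algorithms rely on convexity.

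As for randomness, it brings essentially no gain for global optimization on the classical smoothness classes [13]. It brings a quadratic gain for local search on the hypercube [14], and it removes the dependence on the dimension in the search for nonsmooth stationary points [15]. The classical exponential gap concerns the computation of volumes [16,17].

In this paper we answer both questions. The cost $\kappa^d$ is optimal, up to a polynomial factor, among deterministic algorithms as soon as there may be $\kappa^d$ optima. On the same functions, a randomized ES reduces the exponent from $\varepsilon d$ to $O(\varepsilon^{3/2}d)$, and this order is optimal. The term $\varepsilon^2d$ in our bounds is of the kind known from [11,12]. The dependence on the number of optima, the algorithm attaining it and the resulting gap are, to our knowledge, new.

Our operator borrows mirrored sampling [18], the accumulation of selected steps [19], and the idea of sampling at a different scale from that of the inherited step [20]. The lower bounds adapt the technique of answering with a fixed decoy function as long as the error allows it [11,12].

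Section 2 defines the algorithm and Section 3 contains the proofs. Section 4 gives examples and Section 5 concludes.

## 2 Definitions and properties

### 2.1 General definitions

We minimize a Borel function $f:\mathbb R^d\to[0,\infty)$ whose set of optima $\mathrm{opt}=f^{-1}(0)$ is closed and non-empty. We write $B(x,r)$ for the closed Euclidean ball, $S$ for the unit sphere, and $\hat z=z/|z|$.

The problem has a *ruggedness* $\kappa=e^\varepsilon$ and an integer *multiplicity* $K$, both defined in Assumption A below. We set
$$w=\sqrt{\ln K/d},\qquad E_{\rm ran}=\varepsilon d\min(1,\varepsilon+w),\qquad E_{\rm det}=\min(\varepsilon d,\ \varepsilon^2d+\ln K).$$

The number $\theta>0$ is a sufficiently small absolute constant. Constants hidden in $O(\cdot)$ are absolute, and in Section 3 they do not depend on $\theta$. The positive constants $c,C$ depend at most on $\theta$ and may change from line to line.

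### 2.2 Exploitation operator "cumulative descent"

Put $h=(\varepsilon+w)/\theta^2$. The operator is used when $h\le\theta$.

Let $m_\lambda$ be the expectation of the largest absolute first coordinate among $\lambda$ independent uniform unit vectors of $\mathbb R^{d-1}$. Let $\lambda$ be the least integer with $m_\lambda^2\ge\varepsilon h/\theta$, and set
$$m=m_\lambda,\qquad \rho=\frac{h^2-m^2}{h^2+m^2},\qquad \mu=\Big\lceil\frac1{\theta h^2}\Big\rceil .$$
The choice of $\rho$ gives
$$m\sqrt{1-\rho^2}=(1-\rho)h. \tag{1}$$
Let $k$ be the least integer with $\rho^k\le1/2$, and let $b=\rho^k$.

**Lineage:** Given $(x,\sigma)$, a *lineage* is a sequence $U_0,U_1,\dots$ in $S$ produced as follows. Draw $V_1,\dots,V_\lambda$ independently and uniformly among the unit vectors orthogonal to $U_t$. Among the $2\lambda$ offspring
$$U=\rho U_t\pm\sqrt{1-\rho^2}\,V_i,$$
the one minimizing $f(x+\sigma U)$ is $U_{t+1}$. Ties are broken by a fixed rule.

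The operator $descent(x,\sigma)$ has four steps.

1. **Selection step:** Draw $U_0$ uniformly in $S$ and $\tau$ uniformly in $\{0,\dots,d-1\}$. Run a lineage up to $U_\tau$.
2. **Splitting step:** Continue it for $k$ generations, $\mu$ times independently. Call the endpoints $U^{(1)},\dots,U^{(\mu)}$.
3. **Recombination step:** Compute $\displaystyle v=\frac1{\mu h}\sum_{i=1}^\mu\frac{U^{(i)}-bU_\tau}{1-b}$.
4. **Line step:** Return the best point of $\mathrm{line}(v)=\{x+\sigma jv/4: j=0,\dots,12\}$.

The operator uses $f$ only through comparisons. Once its parameters are computed, it needs $O(d)$ arithmetic operations per evaluation.

### 2.3 Algorithm

1. Set $(x,\sigma)=(0,2)$.
2. Repeat: compute $x'=descent(x,\sigma)$, and if $f(x')\le\sigma/2$, replace $(x,\sigma)$ by $(x',\sigma/2)$.

**Comparison-based version:** To reach the precision $2^{-n}$, repeat the following $n+1$ times. Replace $x$ by the best result of $\lceil\log_2(2n+2)\rceil$ independent calls to $descent(x,\sigma)$, then halve $\sigma$.

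## 3 Results

### 3.1 Assumptions

**Assumption A.**

1. *For all $x$, $\operatorname{dist}(x,\mathrm{opt})\le f(x)\le\kappa\operatorname{dist}(x,\mathrm{opt})$.*
2. *For all $x$ and $r>0$, the set $\mathrm{opt}\cap B(x,r)$ can be covered by $K$ balls of radius $r/d$.*
3. *$\operatorname{dist}(0,\mathrm{opt})\le2$.*

Throughout, $d\ge30$, $\kappa\le2$, $K\ge2$ and $E_{\rm ran}\ge1$. The last condition implies $\varepsilon\ge1/d$. Smaller values of $\varepsilon$ only shrink the class.

**Comments:** The hypothesis of [1] reads $\alpha'\operatorname{dist}^\beta\le f-f^*\le\alpha\operatorname{dist}^\beta$. It becomes A.1, with $\kappa=(\alpha/\alpha')^{1/\beta}$, after an increasing transformation of $f$, which a comparison-based algorithm does not see. We impose it on the whole space because we want finite-time bounds. Assumption A.2 holds if there are at most $K$ optima. It holds with $K=J(3d)^s$ if opt lies in $J$ affine subspaces of dimension $s$. For $K=(3d)^d$ it is no restriction.

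**Complexities:** $N_{\rm ran}(n)$ is the least $N$ with the following property. Some randomized algorithm, on every $f$ satisfying Assumption A, has with probability at least $1/2$ a point within $2^{-n}$ of opt among its first $N$ evaluations. $N_{\rm det}(n)$ is the same quantity for deterministic algorithms. These algorithms may use the exact values of $f$ and unlimited computation.

### 3.2 Preliminary results

We use three published facts.

- **(F1)** [21, Chapter 5] Let $\xi$ be a 1-Lipschitz function, for the Euclidean product metric, of independent uniform unit vectors of $\mathbb R^{d-1}$ or $\mathbb R^d$. Then $\mathbb Ee^{s(\xi-\mathbb E\xi)}\le e^{s^2/d}$ for all real $s$.
- **(F2)** [22] For $1<R<d$, the unit ball can be covered by $O(d^{5/2}R^d)$ balls of radius $1/R$.
- **(F3)** [23, Section 8.3] For $0<\iota<1$, there is a list of $O(d/\iota^2)$ points of $S$ whose proportion in any cap differs from the normalized measure of that cap by at most $\iota$.

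For $u\in S$, the *cap of depth $t$* around $u$ is $\{U\in S:1-\langle U,u\rangle\le t\}$. Let $q(t)$ be its normalized measure, and let $a=(d-1)/2$.

**Lemma 1 (Caps).** *For $0<t\le1$ and $0\le\omega<1$:*

1. *$q((1-\omega)t)/q(t)\le[(1-\omega)(1+\omega t)]^a\le\exp(-a\omega\max(\omega,1-t))$;*
2. *$t^a/2\le q(t)\le(2t)^a/2$;*
3. *$q(1-s)\ge ce^{-Cds^2}$ for $0\le s\le1/2$, also in dimension $d-1$.*

PROOF: The function $q(t)$ is proportional to $t^a\int_0^1y^{a-1}(2-ty)^{a-1}dy$, and $q(1)=1/2$. Point 1 follows from $2-(1-\omega)ty\le(1+\omega t)(2-ty)$ and from the identity $(1-\omega)(1+\omega t)=1-\omega(1-t+\omega t)$. Point 2 follows from $2-y\le2-ty\le2(2-y)$. For point 3, a coordinate of $U$ has density at least $c\sqrt d(1-y^2)^{(d-3)/2}$. Integrate it over $[s,s+1/\sqrt d]$. □

In Lemmas 2 to 4 we suppose that $x=0$, $\sigma=1$ and
$$1/4<\operatorname{dist}(0,\mathrm{opt})\le1. \tag{2}$$

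**Lemma 2 (Finitely many targets).** *There is a non-empty set $Z\subset\mathrm{opt}$ of at most $K$ points, with norms in $[1/4,3]$, such that $F(U)=\operatorname{dist}(U,Z)^2$ satisfies*
$$f(U)\le f(U')\ \Longrightarrow\ F(U)\le F(U')+80\varepsilon\qquad(U,U'\in S). \tag{3}$$
*Moreover, if $|v-\hat z|\le1/24$ for some $z\in Z$, then $\mathrm{line}(v)$ contains a point where $f\le1/2$.*

PROOF: By A.2, there is a subset $Z$ of $\mathrm{opt}\cap B(0,3)$, of size at most $K$, that comes within $6/d$ of every point of $\mathrm{opt}\cap B(0,3)$. A point of $S$ is within distance 2 of opt, so its nearest optimum lies in $B(0,3)$. Hence $f(U)\le f(U')$ gives
$$\operatorname{dist}(U,Z)\le\kappa\operatorname{dist}(U',\mathrm{opt})+6/d\le\operatorname{dist}(U',Z)+10\varepsilon,$$
where we used $\kappa-1\le2\varepsilon$. Both distances to $Z$ are at most 4, and (3) follows.

For the last claim, choose $j\le12$ with $|j/4-|z||\le1/8$. Then $|jv/4-z|\le3/24+1/8=1/4$, and A.1 applies. □

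In Lemmas 3 to 5 we suppose $h\le\theta$. We have $m_\lambda\le m_{\lambda-1}+m_1$, with $m_0=0$ and $m_1\le(d-1)^{-1/2}\le2w$. The minimality of $\lambda$ therefore gives $m\le(\sqrt\theta+2\theta^2)h\le h/2$. Consequently
$$\rho\ge\frac35,\qquad \frac14\le b\le\frac12,\qquad 1-\rho\ge\frac{m^2}{h^2}\ge\frac{\varepsilon}{\theta h}. \tag{4}$$
Let $(U_t)$ be a lineage with uniform $U_0$, and let $\mathcal H_t$ be its history up to generation $t$. Put $\mathcal U=\{\pm\hat z,\ \hat z\pm\hat z':z,z'\in Z\}$.

**Lemma 3 (Ceiling).** *There are non-negative random variables $\zeta_t$ and $\zeta_{s,t}$ ($s<t$), with expectations $O(w)$, such that for all $u\in\mathcal U$*
$$\langle U_t,u\rangle\le(h+\zeta_t)|u|,\qquad \langle U_t-\rho^{t-s}U_s,u\rangle\le\big((1-\rho^{t-s})h+\zeta_{s,t}\big)|u|.$$
*Moreover, $\big|\mathbb E[U_t-\rho^{t-s}U_s\mid\mathcal H_s]\big|\le(1-\rho^{t-s})h$.*

**Interpretation:** Whichever offspring are selected, the lineage cannot reach a correlation much above $h$ with any direction of $\mathcal U$. The proof needs the mutations to be random and independent of $Z$.

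PROOF: Fix a unit vector $u$. At generation $j$, let $u_j$ be the normalized projection of $u$ on $U_{j-1}^\perp$, or any unit vector of that space if the projection vanishes. Put $\xi_j=\max_i|\langle V_i,u_j\rangle|$. Its conditional law given $\mathcal H_{j-1}$ does not depend on the past. So the $\xi_j$ are i.i.d., independent of $U_0$, and have mean $m$.

For any selected offspring, $\langle U_j-\rho U_{j-1},u\rangle\le\sqrt{1-\rho^2}\,\xi_j$. Summing and using (1),
$$\langle U_t-\rho^{t-s}U_s,u\rangle\le(1-\rho^{t-s})h+X^u_{s,t},\qquad X^u_{s,t}=\sqrt{1-\rho^2}\sum_{j=s+1}^t\rho^{t-j}(\xi_j-m).$$
Since $\mathbb E[X^u_{s,t}\mid\mathcal H_s]=0$ for every $u$, the last claim follows.

We also have $\langle U_t,u\rangle\le h+X^u_t$, where $X_t^u=X^u_{0,t}+\rho^t\langle U_0,u\rangle$. In both $X^u_{s,t}$ and $X^u_t$, the squared coefficients sum to at most 1. By (F1), both variables satisfy $\mathbb Ee^{yX}\le e^{y^2/d}$ for all $y$. The maximum of 0 and of $M$ such variables has expectation at most $2\sqrt{\ln(M+1)/d}$. We take this maximum over the at most $3K^2$ directions of non-zero vectors of $\mathcal U$. □

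Let $z_t$ be a point of $Z$ nearest to $U_t$. Put $a_t=\langle U_t,\hat z_t\rangle$ and $g_t=\max(h-a_t,0)$.

**Lemma 4 (Selection reaches the ceiling).** *The average of $\mathbb Eg_t$ over any $d$ consecutive generations is $O(\theta h)$.*

PROOF: Let $U'$ be the offspring of $U_t$ that maximizes $\langle\cdot,\hat z_t\rangle$. By (1),
$$\mathbb E[\langle U',\hat z_t\rangle\mid\mathcal H_t]=\rho a_t+(1-\rho)h\sqrt{1-a_t^2}.$$
By (3), $F(U_{t+1})\le|U'-z_t|^2+80\varepsilon$. Therefore
$$\mathbb E[F(U_{t+1})\mid\mathcal H_t]\le F(U_t)-2(1-\rho)|z_t|\Big(h\sqrt{1-a_t^2}-a_t\Big)+80\varepsilon .$$
Lemma 3 gives $|a_t|\le h+\zeta_t$. With $\sqrt{1-a_t^2}\ge1-|a_t|$, this yields $h\sqrt{1-a_t^2}-a_t\ge g_t-h^2-2\zeta_t$. Since $1/4\le|z_t|\le3$,
$$2(1-\rho)\,\mathbb E\big[g_t/4-3h^2-6\zeta_t\big]\le\mathbb EF(U_t)-\mathbb EF(U_{t+1})+80\varepsilon .$$
We sum over $d$ generations and use $0\le F\le16$ and $1/d\le\varepsilon$. The average of $\mathbb Eg_t$ is then $O(h^2+w+\varepsilon/(1-\rho))$. Each of these three terms is at most $\theta h$, the last one by (4). □

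**Lemma 5 (Random descent).** *If $\operatorname{dist}(x,\mathrm{opt})\le\sigma$, then $f(descent(x,\sigma))\le\sigma/2$ with probability at least $1/2$. The operator makes at most $Cd\,e^{CE_{\rm ran}}$ evaluations.*

**Interpretation:** Two very different directions cannot both be at the ceiling, since their bisector would exceed it. After the split, most lineages therefore pursue almost the same direction, and averaging them reveals it.

PROOF: Replacing $f$ by $f(x+\sigma\,\cdot)/\sigma$ preserves A.1 and A.2, so we take $x=0$ and $\sigma=1$. If $\operatorname{dist}(0,\mathrm{opt})\le1/4$, the point $j=0$ of the line suffices. We may thus assume (2).

1. Consider one of the $\mu$ continuations, and put
$$W=\frac{U_{\tau+k}-bU_\tau}{1-b},\quad u=\hat z_\tau,\quad u'=\hat z_{\tau+k},\quad \delta=\frac{\zeta_\tau+\zeta_{\tau,\tau+k}+g_\tau+g_{\tau+k}}h .$$
As $\tau$ is independent of the lineage, Lemmas 3 and 4 give $\mathbb E\delta=O(\theta)$. For every $y\in\mathcal U$,
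$$\langle U_\tau,y\rangle\le h(1+\delta)|y|,\qquad(1-b)\langle W,y\rangle\le h(1-b+\delta)|y|. \tag{5}$$

2. We have $b\langle U_\tau,u'\rangle+(1-b)\langle W,u'\rangle=a_{\tau+k}\ge h(1-\delta)$. Bounding each term in turn by (5), and using $1/4\le b\le1/2$, we get
$$\langle U_\tau,u'\rangle\ge h(1-8\delta),\qquad\langle W,u'\rangle\ge h(1-4\delta).$$

3. We also have $\langle U_\tau,u\rangle\ge h(1-\delta)$. Applying (5) to $u+u'$ gives $2-9\delta\le|u+u'|+2\delta$. Hence
$$|u-u'|^2=4-|u+u'|^2\le44\delta.$$

4. Applying (5) to $u'-u$ gives $\langle W,u'-u\rangle\le h(\sqrt{44\delta}+4\delta)$. With point 2,
$$\langle W,u\rangle\ge h\big(1-8\delta-\sqrt{44\delta}\big).$$

5. Let $\overline W$ be the conditional expectation of $W$ given $\tau$ and $\mathcal H_\tau$. These data determine $u$, and $|\overline W|\le h$ by Lemma 3. Therefore
$$\mathbb E|\overline W/h-u|^2\le2-2\,\mathbb E\langle W,u\rangle/h=O(\sqrt\theta).$$

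6. The vector $hv$ is the mean of $\mu$ conditionally independent copies of $W$, and $|W|\le3$. So $\mathbb E|v-\overline W/h|^2\le9/(\mu h^2)\le9\theta$, and $\mathbb E|v-u|^2=O(\sqrt\theta)$. For small $\theta$, Markov's inequality gives $|v-u|\le1/24$ with probability at least $1/2$. Lemma 2 proves the first claim.

7. By (4), $k\le2\theta h/\varepsilon$. Hence $\mu k\le4/(\varepsilon h)\le4d$, because $\varepsilon hd=E_{\rm ran}/\theta^2\ge1$. There are thus at most $10d\lambda+13$ evaluations. Let $s=\sqrt{\varepsilon h/\theta}\le1/4$. By Lemma 1.3, a sample of size $Ce^{Cds^2}$ contains a first coordinate at least $2s$ with probability at least $1/2$. For this size the expected maximum is at least $s$. So $\lambda\le Ce^{Cds^2}\le Ce^{CE_{\rm ran}}$. □

We now turn to deterministic operators. The first one below is that of [1].

**Lemma 6 (Quasi-random descents).** *Suppose $\operatorname{dist}(x,\mathrm{opt})\le\sigma$. A deterministic comparison-based operator finds a point within $\sigma/2$ of opt with*

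1. *$O(d^{7/2}\kappa^d)$ evaluations in all cases;*
2. *$Cd\exp(C(\varepsilon^2d+\ln K))$ evaluations if $h\le\theta$.*

PROOF: *Point 1.* By (F2), we can cover $B(x,\sigma)$ with $O(d^{5/2}\kappa^d)$ balls of radius $\sigma e^{-1/d}/\kappa$. By A.1, the best centre is within $\sigma e^{-1/d}$ of opt. We iterate $d$ times.

*Point 2.* Normalize as before. The operator will return the best of a set of points containing $0$, so we may assume (2). Put $Q=q(1-h)$ and $\iota=Q/(16K^2)$. Lemma 1.1, with $t=1-h$ and $\omega=\theta h/(1-h)$, gives for small $\theta$
$$q(1-(1+\theta)h)\le Qe^{-a\theta h^2}\le QK^{-1/(4\theta^3)}\le\iota .$$
Evaluate the $M$ points given by (F3), and select the best $M'=\lceil MQ/2\rceil$ of them. Every cap of depth $1-h$ contains at least $M'$ of the $M$ points. Every cap of depth $1-(1+\theta)h$ contains at most $2\iota M\le M'/(4K^2)$ of them.

Let $U$ be selected, and let $z$ be a nearest point of $Z$. Fewer than $M'$ points are strictly better than $U$. So some evaluated $U'$ has $\langle U',\hat z\rangle\ge h$ and $f(U)\le f(U')$. By (3),
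$$\langle U,\hat z\rangle\ge h-160\varepsilon\ge(1-\theta)h.$$

Say that a selected $U$ *supports* $u\in S$ if $\langle U,u\rangle\ge(1-\theta)h$. Call $u$ *popular* if it has at least $M'/K$ supporters. By the pigeonhole principle, $\hat z$ is popular for some $z\in Z$.

If $|u-u'|>1/24$, then $|u+u'|\le2(1-\theta)/(1+\theta)$ for small $\theta$. The common supporters of $u$ and $u'$ then lie in one cap of depth $1-(1+\theta)h$. So $2K$ popular directions at mutual distances above $1/24$ would have at least
$$2M'-\binom{2K}2\frac{M'}{4K^2}>M'$$
supporters in total, which is impossible.

A maximal family of popular directions at mutual distances above $1/24$ therefore has fewer than $2K$ members. One of them is within $1/24$ of the popular $\hat z$. We evaluate their lines and conclude by Lemma 2. Finally, Lemma 1.3 gives $M\le CdK^4e^{Cdh^2}$, and $dh^2\le C(\varepsilon^2d+\ln K)$. □

The last two lemmas prepare the lower bounds. In them we suppose $\varepsilon\ge2/d$, and we put
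$$\kappa_0=\kappa e^{-1/d},\qquad\omega=1-\kappa_0^{-2}\ge\varepsilon/2,\qquad r=d^{-4}.$$

**Pattern:** A *pattern* is a non-empty set $P\subset S$ of at most $K$ points at mutual distances at least $d^{-2}$. Given $t\in[1/d,1]$, we say that $P$ *masks* $u\in S$ if
$$(1-\omega)t\le\min_{p\in P}\big(1-\langle u,p\rangle\big)\le t .$$

**Lemma 7 (Hard functions).** *Fix $t\in[1/d,1]$. To each sequence of patterns $P_0,P_1,\dots$ we can associate a continuous $f$ satisfying Assumption A, functions $f_l:\mathbb R^d\to\mathbb R$ and maps $u_l:\mathbb R^d\to S$, such that:*

1. *$f_l$ and $u_l$ depend only on $P_0,\dots,P_{l-1}$;*
2. *if $P_l$ masks $u_l(y)$, then $f(y)=f_l(y)$ and $\operatorname{dist}(y,\mathrm{opt})>r^{l+1}$.*

**Interpretation:** The value at a masked point can be given without looking at the scale $r^l$ or at any finer scale.

PROOF:

1. *The optima.* Let $Z_0=\{0\}$, $Z_{l+1}=Z_l+r^lP_l$, and $\mathrm{opt}=\{\sum_lr^lp_l:p_l\in P_l\}$. This compact set is within Hausdorff distance $2r^l$ of $Z_l$, so A.3 holds. By induction, distinct points of $Z_l$ are at distance at least $d^2r^l$.

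   Consider a ball of radius $R$. If $R\ge2d$, one ball of radius $R/d$ covers opt. Otherwise, choose $l$ with $2dr^{l+1}\le R<2dr^l$. The ball meets at most one of the balls $B(z,2r^l)$ with $z\in Z_l$. The corresponding part of opt is covered by $K$ balls of radius $2r^{l+1}\le R/d$. This proves A.2.

2. *The decoys.* Put
$$D(R)=\sqrt{(R-1)^2+2Rt},\qquad R_l(y)=r^{-l}\operatorname{dist}(y,Z_l),\qquad D_l(y)=r^lD(R_l(y)).$$
Then $|D(R)-R|\le1$ and $D(R)\ge\sqrt t\ge d^{-1/2}$. Let $\gamma=1/(6d)$. Choose a continuous $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-\gamma,\ln\kappa_0+\gamma]$ and vanishes outside $[-2\gamma,\ln\kappa_0+2\gamma]$. Define the continuous function
$$\chi_l(y)=\chi\Big(\ln\frac{D_l(y)}{\operatorname{dist}(y,Z_{l+1})}\Big),$$
with $\chi_l=0$ on $Z_{l+1}$.

3. *Points where $\chi_l>0$.* At such a point, $\operatorname{dist}(y,Z_{l+1})\ge D_l(y)/2\ge r^l/(2\sqrt d)$. Replacing $Z_{l+1}$ by opt changes this distance by at most $2r^{l+1}$, hence its logarithm by at most $\gamma$. Therefore
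$$r^{l+1}<\operatorname{dist}(y,\mathrm{opt})\le e^{3\gamma}D_l(y)\le\kappa\operatorname{dist}(y,\mathrm{opt}). \tag{6}$$

4. *Points where $\chi_l=1$.* Write $R=R_l(y)$ and $y=z+r^lR\,u_l(y)$, where $z$ is a nearest point of $Z_l$ and $u_l(y)\in S$. Ambiguities are resolved by a fixed rule.

   If $R\ge13d$, both $D(R)$ and $r^{-l}\operatorname{dist}(y,Z_{l+1})$ lie in $[R-1,R+1]$. Their logarithms differ by at most $2/(R-1)\le\gamma$, so $\chi_l(y)=1$.

   If $R<13d$, then $d^2>2R+2$, and the nearest point of $Z_{l+1}$ lies in $z+r^lP_l$. Thus
$$r^{-2l}\operatorname{dist}(y,Z_{l+1})^2=(R-1)^2+2R\min_{p\in P_l}\big(1-\langle u_l(y),p\rangle\big).$$
If $P_l$ masks $u_l(y)$, this number lies between $D(R)^2/\kappa_0^2$ and $D(R)^2$. Again $\chi_l(y)=1$.

5. *The function.* Let $\pi_l=\prod_{j<l}(1-\chi_j)$, and set
$$f=e^{3\gamma}\sum_{j\ge0}\pi_j\chi_jD_j,\qquad f_l=e^{3\gamma}\Big(\sum_{j<l}\pi_j\chi_jD_j+\pi_lD_l\Big).$$
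By (6), $f$ vanishes on opt. Near any other point, $\chi_l=1$ for large $l$ by point 4. There the sum is finite and its weights $\pi_j\chi_j$ add up to 1. So (6) gives A.1, and $f$ is continuous. The first claim of the lemma is clear from the formulas. If $P_l$ masks $u_l(y)$, then $\chi_l(y)=1$, so $f(y)=f_l(y)$ and (6) applies. □

**Lemma 8 (Masking).**

1. *Let $t=1/d$ and $1\le J\le\min(K,\kappa^d/18)$. Any $J$ unit vectors are masked by a common pattern.*
2. *For a suitable $t\in[1/d,1]$, there is a random pattern that masks each given unit vector with probability at least $1-\pi$, where $\pi=d^Ce^{-cE_{\rm ran}}$. If $K\ge d^d$, we can take $\pi=Cd\kappa^{-d}$.*

PROOF: Write $\Gamma=q((1-\omega)t)/q(t)$. For $t=1/d$, Lemma 1.1 gives
$$\Gamma\le\kappa_0^{-(d-1)}(1+1/d)^a\le9\kappa^{-d}. \tag{7}$$

*Point 1.* Given $u_1,\dots,u_J$, choose $p_1,\dots,p_J$ successively. Take $p_i$ in the cap of depth $t$ around $u_i$, outside the caps of depth $(1-\omega)t$ around $u_1,\dots,u_J,p_1,\dots,p_{i-1}$. This is possible because $(2J-1)\Gamma<1$. The squared distances between the $p_i$ are at least $2(1-\omega)t\ge1/(2d)$. So they form a pattern, and it masks every $u_i$.

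*Point 2.* If $K<2d$, take $t=1$ and $M=1$. Otherwise, take the least $t\in[1/d,1]$ for which $M=\lceil d/(2q(t))\rceil$ is at most $K/2$. Let $P=\{\pm p_1,\dots,\pm p_M\}$, with the $p_i$ independent and uniform in $S$.

Fix $u\in S$. The probability that $P$ misses the cap of depth $t$ around $u$ is $(1-2q(t))^M\le e^{-d}$. The probability that it meets the cap of depth $(1-\omega)t$ is at most $2Mq(t)\Gamma\le(d+1)\Gamma$.

By Lemma 1.2, $M\le2d^{(d+1)/2}$, and $P$ fails to be a pattern with probability at most $M^2q(d^{-4}/2)\le2d^{3-d}\le1/2$. We condition on $P$ being a pattern. It then fails to mask $u$ with probability at most
$$2e^{-d}+2(d+1)\Gamma .$$

It remains to bound $\Gamma$. By Lemma 1.1, $\Gamma\le\exp(-c\varepsilon d\max(\varepsilon,1-t))$. Let $C_1$ be a large constant.

- If $K<d^{C_1}$, then $E_{\rm ran}\le2\varepsilon^2d+C_1\ln d$. So $\Gamma\le d^Ce^{-cE_{\rm ran}}$.
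- If $K\ge d^{C_1}$, the minimality of $t$ gives $t=1/d$ or $q(t)\le2d/K$. By Lemma 1.3, $1-t\ge c\min(1,w)$. So $\Gamma\le e^{-cE_{\rm ran}}$.

Finally, if $K\ge d^d$, then $t=1/d$ by Lemma 1.2, and (7) applies. □

### 3.3 Optimal cost of linear convergence

The upper bounds follow by iterating the operators above. For the lower bounds, we make the algorithm pay again at every scale:

- against a deterministic algorithm, each pattern is chosen to mask the next queries, which are known in advance;
- against a randomized algorithm, each pattern is drawn at random, and masks the queries only for about $1/\pi$ steps.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $n\ge4\log_2d$,*
$$n\lfloor d^{-C}e^{cE_{\rm ran}}\rfloor\le N_{\rm ran}(n)\le n\,d^Ce^{CE_{\rm ran}},$$
$$n\lfloor d^{-C}e^{cE_{\rm det}}\rfloor\le N_{\rm det}(n)\le n\,d^Ce^{CE_{\rm det}}.$$
*The lower bounds hold even if $f$ is required to be continuous. Moreover:*

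1. *If $\varepsilon+w\le\theta^3$, the algorithm of Section 2.3 reaches the precision $2^{-n}$ within $Cnd\,e^{CE_{\rm ran}}$ evaluations with probability at least $1/2$. Almost surely it converges at least linearly, with an asymptotic cost of at most $Cd\,e^{CE_{\rm ran}}$ evaluations per bit. The comparison-based version has the same finite-time guarantee, with an additional factor $O(\ln n)$ in the cost.*
2. *$n\lfloor d^{-C}\min(K,\kappa^d)\rfloor\le N_{\rm det}(n)\le n\,d^C\kappa^d$.*
3. *If $K\ge d^d$, then $N_{\rm ran}(n)\ge n\lfloor d^{-C}\kappa^d\rfloor$.*

PROOF:

**Step 1: Upper bounds.** Suppose $h\le\theta$, that is, $\varepsilon+w\le\theta^3$. By A.1 and A.3, the algorithm always keeps $\operatorname{dist}(x,\mathrm{opt})\le\sigma$. By Lemma 5, each call halves $\sigma$ with conditional probability at least $1/2$. So $n+1$ halvings take at most $2(n+1)$ calls in expectation, and Markov's inequality gives the finite-time bound. The strong law for bounded martingale differences gives the almost sure rate. In the comparison-based version, each of the $n+1$ stages fails with probability at most $1/(2n+2)$, given that the earlier ones succeeded. This proves point 1.

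Iterating Lemma 6.1 gives the upper bound of point 2. If $h\le\theta$, the better of the two operators of Lemma 6 gives the upper bound in terms of $E_{\rm det}$. If $h>\theta$, both $E_{\rm ran}$ and $E_{\rm det}$ are at least $c\varepsilon d$, and Lemma 6.1 gives both upper bounds.

**Step 2: A simulation.** If $\varepsilon<2/d$, all the lower bounds are zero for large $C$. So let $\varepsilon\ge2/d$. Put $L=\lfloor n/(4\log_2d)\rfloor$. Then $r^L\ge2^{-n}$ and $L\ge n/(8\log_2d)$.

Take a deterministic algorithm, which we may suppose never stops, and a function from Lemma 7. We keep a counter $l$, initially 0. On a query $y$, we increase $l$ until $P_l$ masks $u_l(y)$ or $l=L$. If $l=L$, the simulation ends. Otherwise we answer $f_l(y)$. By Lemma 7, every answer is the true value of $f$, and no answered point is within $2^{-n}$ of opt.

The patterns $P_0,\dots,P_{l-1}$ determine the simulation until the counter reaches $l$. They also determine the queries $y_1,y_2,\dots$, starting with the pending one, that would follow if all further answers were given by $f_l$. If $P_l$ masks $u_l(y_1),\dots,u_l(y_J)$, then at least $J$ queries are answered at level $l$. If some level is never left, infinitely many queries are answered.

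**Step 3: Deterministic algorithms.** Let $J=\lfloor\min(K,\kappa^d/18)\rfloor$, which we may suppose positive. We choose $P_0,P_1,\dots$ successively by Lemma 8.1, each to mask these $J$ directions. Patterns of levels that are not used are arbitrary. At least $JL$ queries are answered, so $N_{\rm det}(n)\ge JL$. This completes point 2.

**Step 4: Randomized algorithms.** Fix the random seed of the algorithm, and draw the patterns independently by Lemma 8.2. Let $J=\lfloor1/(8\pi)\rfloor$. By a union bound, a given level is reached and then left after fewer than $J$ answers with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$ this happens for at most $L/2$ levels. In that case at least $JL/2$ queries are answered.

We now average over the seed. By Fubini's theorem, there is a fixed $f$ on which the algorithm succeeds within $JL/2$ evaluations with probability at most $1/4$. So $N_{\rm ran}(n)\ge JL/2$. This gives the lower bound in terms of $E_{\rm ran}$, and point 3.

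**Conclusion:** We have $N_{\rm det}\ge N_{\rm ran}$ and
$$E_{\rm det}\le\min(\varepsilon d,\ln K)+\varepsilon^2d\le\ln\min(K,\kappa^d)+E_{\rm ran}.$$
So the larger of the bounds of Steps 3 and 4 gives the lower bound in terms of $E_{\rm det}$. □

## 4 Examples

For $K=\lceil\kappa^d\rceil$, we have $E_{\rm det}=\varepsilon d$, while $E_{\rm ran}$ is of order $\varepsilon^{3/2}d$. The choice $\varepsilon=d^{-2/3}$ keeps $E_{\rm ran}$ bounded. Points 1 and 2 of Theorem 1 then give the following.

**Corollary 1 (Exponential gap).** *Let $\kappa=\exp(d^{-2/3})$ and $K=\lceil\exp(d^{1/3})\rceil$. For large $d$ and all $n\ge4\log_2d$,*
$$N_{\rm ran}(n)\le Cdn,\qquad N_{\rm det}(n)\ge n\,d^{-C}\exp(d^{1/3}).$$

A short random seed does not close the gap. An algorithm using $s$ random bits can be run deterministically on its $2^s$ seeds. So any algorithm with a polynomial cost per bit on this class needs $s\ge cd^{1/3}$.

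Theorem 1 also gives the order of the largest $\varepsilon$ for which the cost per bit is polynomial in $d$.

| Multiplicity $K$ | Deterministic | Randomized |
|---|---|---|
| polynomial in $d$ | $\sqrt{\ln d/d}$ | $\sqrt{\ln d/d}$ |
| $\exp(d^s)$, with $0<s<1$ | $\ln d/d$ | $\ln d/d^{(1+s)/2}$ |
| unrestricted | $\ln d/d$ | $\ln d/d$ |

## 5 Discussions - Conclusions

The low-dispersion operator of [1] is optimal up to a polynomial factor in two senses. It is optimal among deterministic algorithms once $K\ge\kappa^d$, and among all algorithms when the set of optima is unrestricted. Between these two situations, random mutations can be exponentially faster.

The proofs show where the gap comes from. To single out one optimum among $K$, our operators need a correlation with its direction that exceeds the chance level $w=\sqrt{\ln K/d}$. One round of selection achieves this with a population polynomial in $K$, and that round can be quasi-random (Lemma 6). A lineage achieves it with a much smaller population, because each generation only has to gain more than the error $\varepsilon$ (Lemma 4). But a lineage visits fewer than $K$ points. If these points are known in advance, the function can place a separate optimum near each of them (Lemma 8).

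The deterministic lower bound is a worst-case statement, and the hard function depends on the algorithm. It does not contradict the gains of quasi-random mutations observed on benchmarks [1,4]. We have run no experiments, and the constant $\theta$ given by the proof is too small to be a practical recommendation.

We have determined the two exponents only up to constant factors. Their exact values for general $K$ remain open. So does the comparison of the two exponential bases when $\kappa>2$.
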